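# A Short Convergence Proof for Distributed Approximate Newton Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Chang and Martínez introduced distributed approximate Newton algorithms (DANA) for economic dispatch. Their main theorem states that the continuous-time algorithm, a discontinuous primal-dual flow, converges to a primal-dual optimizer of the box-constrained problem. This paper proves that theorem, under the same hypotheses, by differentiating two quadratic functions. The discontinuity is handled by the inequality $a(a-2b)\le(a-b)^2$. The proof uses no invariance principle, no continuous dependence on initial conditions, and no analysis of active sets. The same two functions also yield an exponential rate. For completeness, we recover both discrete-time theorems, for a range of step sizes $n-1$ times larger.

## 1 Introduction

*Motivation.* In economic dispatch, generators with limited capacities must meet a total demand at least cost. Anderson, Chang and Martínez [1] solve this problem over a network by replacing the inverse Hessian with a truncated geometric series. Their main result, [1, Theorem 3], is the convergence of the resulting flow in the presence of capacity constraints. The flow is discontinuous, and its natural Lyapunov function does not decrease strictly. The proofs we know spend most of their effort on these two obstacles.

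*Literature Review.* The proof in [1] combines LaSalle's principle with a case analysis of the multipliers on the invariant set. The shortest complete earlier route we know is to remove the preconditioner by a linear change of variables and apply the theorem of Cherukuri, Mallada and Cortés [5, Theorem 4.5], which covers more general costs and constraints. Beyond the monotonicity of the distance to a saddle point, its proof needs four ingredients:

1. a reformulation as a projected dynamical system;
2. uniqueness and continuous dependence of solutions;
3. invariance of omega-limit sets;
4. an invariance principle for discontinuous systems.

Hauswirth et al. [8] also use an invariance principle, and Goebel [7] uses maximal monotone mappings. A strict Lyapunov function appears in [6, Theorem 5.1], but it is discontinuous and is analyzed through a partition into active sets.

Several of our ingredients are classical. Monotonicity of the distance goes back to Arrow, Hurwicz and Uzawa [2], and we use the weighted distance of [1]. Recentering it at a cluster point is the familiar argument associated with Opial [11], and it also ends the proof in [5]. The formula for the derivative of the Lagrangian along the flow is old as well; see [10] for equality constraints. Primal-dual cross terms give exponential rates for augmented flows in [13] and for a discrete scheme in [3]; see also [14].

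*Statement of Contributions.* We replace all four ingredients above by one inequality, (10) below. It comes from subtracting a linear function of the multiplier from the Lagrangian, so that the discontinuous part of the derivative is bounded by a square. We have not seen this correction in earlier work. The only optimization result quoted in the main proof is the Karush–Kuhn–Tucker (KKT) theorem, and no result of [1] is used.

As by-products, we obtain a strict Lyapunov function that is a quadratic polynomial, and exponential convergence without uniqueness of multipliers. We also derive [1, Theorems 1 and 2] from a single estimate. That part is the standard descent argument of Polyak [12], and we claim no new idea for it.

*Organization.* Sections 2 and 3 fix the notation and hypotheses. Section 4 treats the discrete-time algorithm. Section 5, which is independent of Section 4, proves the main theorem. Section 6 concludes.

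## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$, the norm is Euclidean, and $\mathbf 1\in\mathbb R^n$ is the all-ones vector. Inequalities $\preceq,\succeq$ between vectors are componentwise. So is the projection
$$[u]^+_v=\begin{cases}u,&v>0,\\ \max\{0,u\},&v\le0.\end{cases}$$
A *trajectory* of a differential equation is a locally absolutely continuous function on $[0,\infty)$ that satisfies the equation almost everywhere. Relations between time derivatives are understood almost everywhere.

### 2.2 Optimality Conditions

We use the KKT theorem in the following form [4, §5.5.3]. Let $g$ be convex and differentiable, let $P$ be affine, and suppose $P(z)\prec0$ for some $z$. Put $\mathscr L(z,\lambda)=g(z)+\lambda^\top P(z)$. A feasible point $z^\star$ minimizes $g$ subject to $P\preceq0$ if and only if the set
$$\Lambda=\{\mu\succeq0:\ \nabla_z\mathscr L(z^\star,\mu)=0,\ \ \mu^\top P(z^\star)=0\}\tag{1}$$
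is nonempty. In that case $\Lambda$ is the set of dual optimizers.

## 3 Problem Statement

The economic dispatch problem is
$$\mathcal P1:\quad\min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad\mathbf 1^\top x=d,\quad\underline x\preceq x\preceq\overline x.$$
Let $L$ be the weighted Laplacian of the network, $x^0$ an initial allocation, and $H(x)$ the Hessian of $f$. The assumptions are those of [1], numbered as there.

**Assumption 1 *(Undirected and Connected Graph).*** $L=L^\top$ and $\operatorname{null}L=\operatorname{span}\mathbf 1$.

**Assumption 2 *(Feasible Initial Condition).*** $\mathbf 1^\top x^0=d$.

**Assumption 3 *(Cost Functions).*** Each $f_i$ is $C^2$, with $0<\delta_i\le f_i''\le\Delta_i$. We write $\delta=\min_i\delta_i$.

**Assumption 4 *(Convergent Eigenvalues).*** There is $\varepsilon\in[0,1)$ such that, for every $x$, the eigenvalues of $I-LH(x)L$ on $\mathbf 1^\perp$ lie in $[-\varepsilon,\varepsilon]$.

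The substitution $x=x^0+Lz$ turns $\mathcal P1$ into
$$\mathcal P2:\quad\min_z\ g(z)=f(x^0+Lz)\quad\text{subject to}\quad P(z)=\begin{bmatrix}\underline x-x^0-Lz\\ x^0+Lz-\overline x\end{bmatrix}\preceq0.$$
The Jacobian of $P$ is $B=\begin{bmatrix}-L\\ L\end{bmatrix}$. For an integer $q\ge0$, the approximate inverse Hessian is
$$A_q(z)=\sum_{p=0}^q\big(I-LH(x^0+Lz)L\big)^p.$$

**Lemma 1 *(Spectrum of $A_q$).*** *Under Assumptions 1, 3 and 4, $A_q(z)$ is symmetric positive definite, and $A_q(z)\mathbf 1=(q+1)\mathbf 1$. Its eigenvalues on $\mathbf 1^\perp$ lie between*
$$\underline m=\frac{1-\varepsilon^{q+1}}{1+\varepsilon}\qquad\text{and}\qquad\overline m=\frac{1-\varepsilon^{q+1}}{1-\varepsilon}.$$

*Proof.* The matrix $I-LHL$ is symmetric and fixes $\mathbf 1$. The eigenvalues of $A_q(z)$ on $\mathbf 1^\perp$ are $\sum_{p=0}^q\eta^p=(1-\eta^{q+1})/(1-\eta)$ with $|\eta|\le\varepsilon$. The sum is at most $\overline m$, and the quotient is at least $\underline m>0$. ∎

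Both algorithms move $z$ along vectors of the form $A_qLv$, which are orthogonal to $\mathbf 1$. Hence $z$ stays in the hyperplane $\mathcal Z=z(0)+\mathbf 1^\perp$. The map $z\mapsto x^0+Lz$ is an affine bijection from $\mathcal Z$ onto $\{x:\mathbf 1^\top x=d\}$.

## 4 Discrete Time Algorithm for the Relaxed Problem

When the box constraints are dropped, the algorithm DANA-D minimizes $g$ by the iteration
$$z^+=z-\alpha A_q(z)\nabla g(z).$$

**Theorem 1 *(Linear Convergence of DANA-D).*** *Let Assumptions 1–4 hold, and suppose $\tau:=\alpha(1+\varepsilon)\overline m\in(0,2)$. Put $\gamma=\tau(2-\tau)(1-\varepsilon)^2/(1+\varepsilon)^2\in(0,1]$. Then $g$ has a unique minimizer $z^\star$ in $\mathcal Z$, and for every $z\in\mathcal Z$,*
$$g(z^+)-g(z)\le-\gamma\big(g(z)-g(z^\star)\big)\le-\frac{\gamma(1-\varepsilon)}2\|z-z^\star\|^2.\tag{2}$$
*In particular, the iterates converge linearly to $z^\star$.*

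*Proof.* For $v\perp\mathbf 1$, Taylor's theorem and Assumption 4 give
$$\tfrac{1-\varepsilon}2\|v\|^2\le g(z+v)-g(z)-\nabla g(z)^\top v\le\tfrac{1+\varepsilon}2\|v\|^2.\tag{3}$$
So $g$ has a unique minimizer $z^\star$ on $\mathcal Z$. It is a global minimizer, because $g$ is constant along $\mathbf 1$. Let $w=\nabla g(z)\in\mathbf 1^\perp$. The lower bound in (3), minimized over $v$ at $z$ and then applied at $z^\star$, gives
$$\frac{\|w\|^2}{2(1-\varepsilon)}\ge g(z)-g(z^\star)\ge\frac{1-\varepsilon}2\|z-z^\star\|^2.\tag{4}$$
By Lemma 1, $\|A_qw\|^2\le\overline m\,w^\top A_qw$ and $w^\top A_qw\ge\underline m\|w\|^2$. The upper bound in (3) therefore gives
$$g(z^+)-g(z)\le-\alpha\Big(1-\frac\tau2\Big)\underline m\|w\|^2=-\gamma\,\frac{\|w\|^2}{2(1-\varepsilon)}.$$
With (4), this proves (2). The gap $g(z)-g(z^\star)$ thus contracts by the factor $1-\gamma$ at each step, and (4) gives linear convergence of the iterates. ∎

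**Remark 1 *(Recovery of the Original Constants).*** The step-size condition of [1, Theorem 1] reads $\tau<2/(n-1)$, so it is covered. In [1, Theorem 2], $\tau=1/(n-1)$, and the claim is $g(z^+)-g(z)\le-c\|z-z^\star\|^2$ with
$$c=\frac{\tau^2(1-\varepsilon)^3}{2(1+\varepsilon)^2}\cdot\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{(1+\varepsilon(-\varepsilon)^q)^2}{1-\varepsilon^{2(q+1)}}.$$
The last factor is at most $\frac{1+\varepsilon^{q+1}}{1-\varepsilon^{q+1}}\le\frac{1+\varepsilon}{1-\varepsilon}$, and $\tau^2\le\tau(2-\tau)$. Hence $c\le\gamma(1-\varepsilon)/2$, and the claim follows from (2).

## 5 Continuous Time Algorithm for the Box-Constrained Problem

### 5.1 Formulation of the Dynamics

The main theorem of [1] has three further hypotheses.

**Assumption 5 *(Quadratic Cost Functions).*** $f_i(x_i)=\frac12a_ix_i^2+b_ix_i$ with $a_i>0$.

**Assumption 6 *(Initial Dual Feasibility).*** $\lambda(0)\succeq0$.

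**Assumption 7 *(Nontrivial Primal Feasibility).*** $P(z)\prec0$ for some $z$.

Now $H$ and $A_q$ are constant, and Assumption 3 holds with $\delta=\min_ia_i$. With $\mathscr L(z,\lambda)=g(z)+\lambda^\top P(z)$, the algorithm DANA-C is
$$\dot z=-A_q\nabla_z\mathscr L(z,\lambda),\qquad\dot\lambda=[P(z)]^+_\lambda.\tag{5}$$
As in [1], the theorem concerns the trajectories of (5). It is standard that exactly one starts at each initial state [5, Proposition 2.2], but the proof does not use this.

A component $\lambda_i$ cannot decrease while it is negative, so $\lambda(t)\succeq0$ for all $t$. Thus, for each $i$,
$$\text{either}\quad\dot\lambda_i=P_i(z),\qquad\text{or}\quad\dot\lambda_i=\lambda_i=0\ \text{ and }\ P_i(z)<0.\tag{6}$$

Problem $\mathcal P1$ has a strictly convex cost and a nonempty compact convex feasible set. Hence $\mathcal P2$ has exactly one solution in $\mathcal Z$, which we call $z^\star$ from now on. By the KKT theorem, the set $\Lambda$ in (1) is nonempty.

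### 5.2 Convergence Analysis

The following is [1, Theorem 3].

**Theorem 2 *(Convergence of DANA-C).*** *Let Assumptions 1, 2 and 4–7 hold, and let $q\ge0$. Every trajectory of (5) converges to a primal-dual optimizer $(z^\star,\lambda^\star)$ of $\mathcal P2$, where $z^\star$ is the unique primal optimizer with $\mathbf 1^\top z^\star=\mathbf 1^\top z(0)$.*

*Proof.* Write $e=z-z^\star$, $\ r=\nabla_z\mathscr L(z,\lambda)$, $\ P=P(z)$ and $P^\star=P(z^\star)$. Let
$$D=\delta\|Le\|^2-\lambda^\top P^\star,\tag{7}$$
which is a sum of two nonnegative terms.

*Step 1: $D$ is integrable.* For any $\mu\in\Lambda$, let
$$V_\mu=\tfrac12e^\top A_q^{-1}e+\tfrac12\|\lambda-\mu\|^2.$$
In both cases of (6), $(\lambda_i-\mu_i)\dot\lambda_i\le(\lambda_i-\mu_i)P_i$. Also $P=P^\star+Be$, and (1) gives $r=LHLe+B^\top(\lambda-\mu)$ and $\mu^\top P^\star=0$. Therefore
$$\dot V_\mu\le-e^\top r+(\lambda-\mu)^\top P=-e^\top LHLe+\lambda^\top P^\star\le-D.\tag{8}$$
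So the trajectory is bounded and $\int_0^\infty D\,dt<\infty$.

*Step 2: $r^\top A_qr$ is integrable.* Let
$$W=\mathscr L(z,\lambda)-2\lambda^\top P^\star-g(z^\star).\tag{9}$$
Since $\dot\lambda_i\in\{0,P_i\}$, we have $(P_i-2P_i^\star)\dot\lambda_i\le(P_i-P_i^\star)^2$. Moreover, $\|P-P^\star\|^2=2\|Le\|^2\le2D/\delta$. Therefore
$$\dot W=-r^\top A_qr+(P-2P^\star)^\top\dot\lambda\le-r^\top A_qr+\tfrac2\delta D.\tag{10}$$
By Step 1, $W$ is bounded and $D$ is integrable, so $\int_0^\infty r^\top A_qr\,dt<\infty$.

*Step 3: Convergence.* By Steps 1 and 2, there are times $t_k\to\infty$ along which $D+r^\top A_qr\to0$ and $\lambda(t_k)$ tends to some $\lambda^\star\succeq0$. Along these times, $Le$, $\lambda^\top P^\star$ and $r$ all tend to zero. The first limit gives $z(t_k)\to z^\star$, because $e\perp\mathbf 1$. The other two then give $\lambda^\star\in\Lambda$. By (8), $V_{\lambda^\star}$ is nonincreasing. It tends to zero along $t_k$, and hence as $t\to\infty$. ∎

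**Remark 2 *(Nonuniqueness of Multipliers).*** The limit $\lambda^\star$ cannot be fixed in advance. Take $n=2$, $L=I-\frac12\mathbf 1\mathbf 1^\top$, $f(x)=\frac12\|x\|^2$, $d=0$, $x^0=0$, and the box $[1,2]\times[-2,-1]$. All hypotheses hold, the optimal allocation is $(1,-1)$, and
$$\Lambda=\{(s,0,0,2-s):0\le s\le2\}.$$
Every point of $\{z^\star\}\times\Lambda$ is an equilibrium. The proof in [1] ends by asserting that its Lyapunov derivative is negative at every $(z^\star,\lambda)$ with $\lambda$ different from one fixed multiplier. That assertion fails in this example, which Step 3 covers with no extra work.

### 5.3 Interpretation of the Convergence Result

The rest of this section goes beyond [1] and is not needed for Theorem 2.

The two functions in the proof combine into a strict Lyapunov function. Put
$$U_\mu=\big(1+\tfrac2\delta\big)V_\mu+W,\qquad R=D+r^\top A_qr.$$
For $z\in\mathcal Z$ and $\lambda\succeq0$, the residual $R$ vanishes exactly at the primal-dual optimizers. Expanding $g$ about $z^\star$ and using $\nabla g(z^\star)=-B^\top\mu$ gives
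$$W=\tfrac12e^\top LHLe+(\lambda-\mu)^\top Be-\lambda^\top P^\star.\tag{11}$$
Hence $W\ge\frac\delta4\|Be\|^2-\|\lambda-\mu\|\,\|Be\|\ge-\frac1\delta\|\lambda-\mu\|^2$. Together with (8) and (10), this shows that the quadratic polynomial $U_\mu$ satisfies
$$U_\mu\ge V_\mu,\qquad\dot U_\mu\le-R.\tag{12}$$

To obtain a rate we use Hoffman's bound [9]: if $S=\{y:Ny\preceq h\}$ is nonempty, there is $\kappa$ such that $\operatorname{dist}(y,S)\le\kappa\|\max\{Ny-h,0\}\|$ for all $y$.

**Corollary 1 *(Exponential Convergence of DANA-C).*** *The convergence in Theorem 2 is exponential. The constants depend only on the problem data, on $q$, and on a bound for the initial state.*

*Proof.* Let $C$ denote such a constant, whose value may change from line to line. Put $U=\min_{\mu\in\Lambda}U_\mu$. Since $W$ does not depend on $\mu$, the minimum is attained at the point of $\Lambda$ nearest to $\lambda$. By (11),
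$$U\le C\big(\|e\|^2+\operatorname{dist}(\lambda,\Lambda)^2+|\lambda^\top P^\star|\big).$$
Since $\lambda\succeq0$ and $\nabla_z\mathscr L(z^\star,\lambda)=r-LHLe$, Hoffman's bound for (1) gives
$$\operatorname{dist}(\lambda,\Lambda)\le C\big(\|r\|+\|e\|+|\lambda^\top P^\star|\big).$$
The trajectory is bounded by (8), so $|\lambda^\top P^\star|^2\le C|\lambda^\top P^\star|$. Also $\|e\|\le C\|Le\|$ and $\|r\|^2\le Cr^\top A_qr$. It follows that $U\le CR$.

Integrating (12), with $\mu$ chosen nearest to $\lambda(t)$, gives $U(t')-U(t)\le-\int_t^{t'}R$ for $t'>t$. As $U$ is locally absolutely continuous, $\dot U\le-R\le-U/C$. Thus $U$ decays exponentially.

For the same $\mu$, (8) and (12) place both the state at time $t$ and its limit in the ellipsoid $\{V_\mu\le U(t)\}$. The diameter of this ellipsoid is at most $C\sqrt{U(t)}$. ∎

**Remark 3 *(Nonquadratic Costs).*** Theorem 2 remains true with Assumption 3 in place of Assumption 5, provided $A_q$ is frozen at any fixed point. In Step 1, replace $LHLe$ by $\nabla g(z)-\nabla g(z^\star)$, whose inner product with $e$ is still at least $\delta\|Le\|^2$. Steps 2 and 3 are unchanged.

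## 6 Conclusion and Future Work

The convergence of DANA-C follows from two differential inequalities. The weighted distance controls the primal error and complementary slackness, and the corrected Lagrangian controls stationarity. Together they also give an exponential rate. We have not treated nonquadratic costs with a state-dependent preconditioner $A_q(z)$, where differentiating the metric adds a term to (8). It would also be useful to bound the Hoffman constant in terms of the graph, so that the rate could guide the choice of edge weights.

## References

[1] T. Anderson, C.-Y. Chang, and S. Martínez. Distributed approximate Newton algorithms and weight design for constrained optimization. arXiv:1804.06238, 2018.

[2] K. J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] M. Bin, I. Notarnicola, and T. Parisini. Semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa primal-dual algorithm for constrained optimization. *Mathematical Programming*, 2024. doi:10.1007/s10107-023-02051-2.

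[4] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[5] A. Cherukuri, E. Mallada, and J. Cortés. Asymptotic convergence of constrained primal-dual dynamics. *Systems & Control Letters*, 87:10–15, 2016. Numbering as in arXiv:1510.02150.

[6] A. Cherukuri, E. Mallada, S. H. Low, and J. Cortés. The role of convexity in saddle-point dynamics: Lyapunov function and robustness. *IEEE Transactions on Automatic Control*, 63(8):2449–2464, 2018. Numbering as in arXiv:1608.08586.

[7] R. Goebel. Stability and robustness for saddle-point dynamics through monotone mappings. *Systems & Control Letters*, 108:16–22, 2017.

[8] A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler. Limit behavior and the role of augmentation in projected saddle flows for convex optimization. arXiv:2010.09496, 2020.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

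[10] S. K. Niederländer. On the Arrow–Hurwicz differential system for linearly constrained convex minimization. arXiv:2301.00177, 2023.

[11] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

[12] B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

[13] G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. arXiv:1803.01825, 2018.

[14] Y. Tang, G. Qu, and N. Li. Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization. arXiv:1903.09580, 2019.
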